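# Online RL in Linearly $q^\pi$-Realizable MDPs Needs No Skipping If You Test Every Greedy Backup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning (RL) in Markov decision processes (MDPs) of horizon $H$ in which the action-value function of every policy is approximately linear in given $d$-dimensional features. Weisz, György and Szepesvári (2023) proved that $\tilde O(H^{11}d^7/\varepsilon^2)$ interactions suffice to find an $\varepsilon$-optimal policy, by learning which states to skip so as to expose a linear MDP. We give a short proof of this guarantee using a different algorithm, which skips nothing. It is the optimistic elimination algorithm OLIVE with one extra test: the backups of a candidate through all greedy rules must look linear on the data. The optimal parameter passes this test, and because the test is linear in the candidate, a dimension count bounds the number of iterations. The proof uses only Hoeffding's inequality, a finite net and linear algebra. It also lowers the sample complexity to $\tilde O(H^6d^4/\varepsilon^2)$ and raises the tolerated misspecification from $\tilde O(\varepsilon^2/(d^6H^8))$ to $\varepsilon/(500dH)$. Like the original, the algorithm is computationally inefficient.

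## 1 Introduction

An agent learning in a very large MDP may never see the same state twice, so it has to generalize between states. A common way to make this possible is to give it a map from state-action pairs to $d$-dimensional feature vectors. In a *linear MDP* (Jin et al., 2020), the rewards and transitions are linear in these features. *Linear $q^\pi$-realizability* (Du et al., 2020; Lattimore et al., 2020) asks only that every policy have a linear action-value function. This is strictly weaker, and it does not imply that Bellman backups of linear functions are linear (Zanette et al., 2020).

The first sample-efficient methods for this setting needed a simulator (Lattimore et al., 2020; Yin et al., 2022). Weisz et al. (2023, Theorem 4.1) showed that online access is enough. Their algorithm, SkippyEleanor, randomly skips states in which all actions appear to have similar values. Its analysis involves near-optimal designs for the unknown set of policy parameters, a realizability theory for "admissible" functions, matrix-valued regression targets, and preconditioners learned from a consistency check.

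The only other proof of online learnability under stochastic transitions that we know of is due to Mhammedi (2025). It achieves oracle efficiency and keeps the designs, admissible functions and preconditioners. Ke et al. (2026) give a simple and computationally efficient algorithm for deterministic transitions. Skipping also underlies the offline results of Tkachuk et al. (2024) and Zheng (2026), which assume data with good coverage.

| | Transitions | Interactions | Misspecification |
|---|---|---|---|
| Weisz et al. (2023) | stochastic | $\tilde O(H^{11}d^7/\varepsilon^2)$ | $\tilde O(\varepsilon^2/(d^6H^8))$ |
| Mhammedi (2025) | stochastic | polynomial | analyzed for $0$ |
| Ke et al. (2026) | deterministic | polynomial | $O(\varepsilon/(\sqrt dH))$ |
| **This work** | stochastic | $\tilde O(H^6d^4/\varepsilon^2)$ | $\varepsilon/(500dH)$ |

*Table 1: Guarantees for online RL under linear $q^\pi$-realizability.*

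In this work we prove the guarantee of Weisz et al. (2023), in their model and with better bounds, without any of that machinery. The simplification comes from changing the algorithm, so we make no claim about SkippyEleanor itself.

Several ingredients come from earlier work:

- Optimism with elimination by average Bellman errors, and the telescoping identity (9), are from OLIVE (Jiang et al., 2017).
- Weisz et al. (2023, Sections 4.2 and 4.4) saw that modifying policies at one stage produces further linear functions, and that a learner gains by checking such linearity on its data.
- Backups through linear greedy rules also appear in work on linear Bellman completeness (Golowich and Moitra, 2024; Fan, 2026).
- Lemma 4.3 is the classical determinant argument for optimal design (Khachiyan, 1996; Todd, 2016).

To our knowledge, the new parts are the test (T2) below and the counting argument of Lemma A.1.

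Section 2 fixes notation and Section 3 explains the idea. Section 4 gives the algorithm and the main result, Theorem 4.1. Section 5 outlines the proof and Section 6 lists open questions. The complete proof is in Appendices A and B.

## 2 Preliminaries

Let $[N]=\{1,\dots,N\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\mathcal B(L)=\{x\in\mathbb R^d:\|x\|\le L\}$. The notation $a\approx_\xi b$ means $|a-b|\le\xi$.

The MDP has a finite action set $[\mathcal A]$ and a state space $\mathcal S$ partitioned into stages $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. An episode starts at $S_1=s_1$. Taking action $A_h$ in $S_h\in\mathcal S_h$ produces a reward $R_h\in[0,1]$ and a state $S_{h+1}\in\mathcal S_{h+1}$, whose law given the past depends only on $(S_h,A_h)$. For convenience, $\mathcal S_{H+1}$ consists of one terminal state, at which all features and values are zero.

Let $\Pi$ be the set of memoryless policies. For $\pi\in\Pi$, the expected total reward from state $s$ to the end of the episode is $v^\pi(s)$. It is $q^\pi(s,a)$ if the first action is forced to be $a$. Both lie in $[0,H]$. We fix a policy $\pi^\star\in\Pi$ that is optimal in every state, and write $q^\star=q^{\pi^\star}$ and $v^\star(s)=\max_a q^\star(s,a)$.

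We use Hoeffding's (1963) inequality in the following form. The average of $n$ independent, zero-mean, $[-H,H]$-valued random variables exceeds $\xi$ in absolute value with probability at most $2\exp(-n\xi^2/(2H^2))$.

## 3 From linear $q^\pi$-realizability to linear tests

The MDP comes with a feature map $\varphi:\mathcal S\times[\mathcal A]\to\mathcal B(L_1)$ and a parameter bound $L_2$. The assumption and the problem are those of Weisz et al. (2023).

**Definition 3.1 (misspecification).** The misspecification of the features is
$$
\eta=\sup_{\pi\in\Pi}\ \max_{h\in[H]}\ \min_{\theta\in\mathcal B(L_2)}\ \sup_{(s,a)\in\mathcal S_h\times[\mathcal A]}\big|q^\pi(s,a)-\langle\varphi(s,a),\theta\rangle\big| .
$$
The minimum exists because the objective is Lipschitz in $\theta$ and the ball is compact.

**Problem 3.2.** Given $d,H,L_1,L_2,\varepsilon$ and $\zeta$, find with probability at least $1-\zeta$ a policy $\pi$ with $v^\pi(s_1)\ge v^\star(s_1)-\varepsilon$. The learner can only run episodes from $s_1$. It sees its rewards and the features $\varphi(s,\cdot)$ of the states it visits.

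We assume $\varepsilon\le H$, since otherwise every policy is a solution. The notation $\tilde O$ hides logarithmic factors in $d,H,1/\varepsilon,1/\zeta,L_1,L_2$. It hides no dependence on the number of states or actions.

For $w\in\mathbb R^d$, the *greedy rule* $a_w$ picks in state $s$ the smallest action maximizing $\langle\varphi(s,a),w\rangle$. Let $\pi^{hw}\in\Pi$ follow $a_w$ at stage $h+1$ and $\pi^\star$ at all other stages. By the definition of action-values, for all $(s,a)\in\mathcal S_h\times[\mathcal A]$,
$$
q^{\pi^{hw}}(s,a)=\mathbb E\big[R_h+q^\star(S_{h+1},a_w(S_{h+1}))\,\big|\,S_h=s,\ A_h=a\big]. \tag{1}
$$
So the backup of $q^\star$ through *any* greedy rule is approximately linear. This fact and the approximate linearity of $q^\star$ are the only consequences of Definition 3.1 that we use.

**Our approach.** This paragraph and the next are motivation only. Suppose that $\eta=0$, ignore the norm bounds, and imagine that we know exact expectations under distributions $\mu_1,\dots,\mu_k$ of stage-$h$ transitions. Consider the equations
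$$
\mathbb E_{\mu_i}\langle\varphi(S_h,A_h),u\rangle=\mathbb E_{\mu_i}\big[R_h+\langle\varphi(S_{h+1},a_w(S_{h+1})),\theta_{h+1}\rangle\big],\qquad i\in[k]. \tag{2}
$$
OLIVE keeps a candidate $(\theta_h,\theta_{h+1})$ if (2) holds with $u=\theta_h$ and $w=\theta_{h+1}$. This condition is nonlinear, because $\theta_{h+1}$ both selects the next action and evaluates it. We separate the two roles and require in addition that *for every $w$, the system (2) has some solution $u$*. For fixed $w$ the system is affine in $(u,\theta_{h+1})$. Hence the vectors $\theta_{h+1}$ that pass the new test form an affine subspace $U$. By (1), $U$ contains the parameter of $q^\star$.

Let $X$ be the span of the mean features $\mathbb E_{\mu_i}\varphi(S_h,A_h)$. Take a candidate that passes both tests, and add a distribution $\mu_{k+1}$ that changes neither $X$ nor $U$. As $\theta_{h+1}$ is still in $U$, some $u$ solves all $k+1$ equations for $w=\theta_{h+1}$. Both $u$ and $\theta_h$ solve the first $k$ equations, so $u-\theta_h\perp X$, and then $\theta_h$ solves the last equation too. Therefore any distribution under which the candidate has nonzero average Bellman error must enlarge $X$ or shrink $U$. This can happen at most $2d$ times per stage. The rest of the paper makes this count robust to errors.

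## 4 Algorithm

Our algorithm keeps a list $\mathcal D_h$ of batches of transitions for each stage $h$. In every iteration it chooses the most optimistic candidate that passes both tests on the stored batches, and runs the candidate's greedy policy. It then either returns this policy or stores a batch on which the candidate has a large average Bellman error. The parameters $n,\delta$ and the error $\mathcal E_D$ are defined in Sections 4.1 and 4.2.

> **Algorithm 1: PickyOlive**
>
> Start with empty lists $\mathcal D_1,\dots,\mathcal D_H$ and repeat:
>
> 1. Let $\theta$ solve Optimization Problem 4.2. If the problem is infeasible, return any policy.
> 2. Let $\pi_\theta$ be the policy that follows $a_{\theta_h}$ at each stage $h$. Run it for $n$ episodes. For $h\in[H]$, let $D_h$ be the batch of the $n$ observed transitions $(S_h,A_h,R_h,S_{h+1})$.
> 3. If $\mathcal E_{D_h}(\theta_h,\theta_{h+1},\theta_{h+1})\le 96d\delta$ for all $h\in[H]$, return $\pi_\theta$.
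> 4. Otherwise, pick one $h$ that violates this inequality and append $D_h$ to $\mathcal D_h$.

**Theorem 4.1.** *Let $\varepsilon\in(0,H]$ and $\zeta\in(0,1)$. PickyOlive always stops after $\tilde O(H^6d^4/\varepsilon^2)$ interactions with the MDP. If $\eta\le\varepsilon/(500dH)$, then with probability at least $1-\zeta$ the returned policy $\pi$ satisfies $v^\star(s_1)\le v^\pi(s_1)+\varepsilon$.*

This covers every MDP allowed by Theorem 4.1 of Weisz et al. (2023). In their notation, their Appendix B requires in particular that $\eta\le\alpha\varepsilon/(10d_0dH^3\omega)$, where $\alpha\le1/4$, $d_0\ge4$ and $\omega\ge7$. This implies $\eta\le\varepsilon/(1120dH^3)$.

### 4.1 Parameters and discretization

Set
$$
L=1+\max\{L_1,L_2\},\qquad \delta=\frac{\varepsilon}{100dH},\qquad \xi=\frac\delta5 .
$$
The condition on the misspecification in Theorem 4.1 then reads $\eta\le\xi$.

Let $W$ be a maximal subset of $\mathcal B(L_2)$ that contains $0$ and whose points are more than $\xi/L$ apart. Every point of $\mathcal B(L_2)$ is within $\xi/L$ of $W$, and comparing volumes gives $|W|\le(1+2L^2/\xi)^d$. If $\eta\le\xi$, we can therefore fix, for each $\pi\in\Pi$ and $h\in[H]$, a vector $\theta_h^\pi\in W$ with
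$$
q^\pi(s,a)\approx_{2\xi}\langle\varphi(s,a),\theta^\pi_h\rangle\qquad\text{for all }(s,a)\in\mathcal S_h\times[\mathcal A]. \tag{3}
$$
With $\theta^\pi_{H+1}=0$, this also holds at the terminal stage. The remaining parameters are
$$
m=\Big\lceil 2(d+1)\log_2\frac{L^2}{\delta}\Big\rceil,\qquad T=2mH+1,\qquad n=\Big\lceil\frac{2H^2}{\xi^2}\log\frac{6TH|W|}{\zeta}\Big\rceil .
$$
Thus $T=\tilde O(dH)$ and $n=\tilde O(d^3H^4/\varepsilon^2)$.

### 4.2 Average errors and the optimization problem

For a batch $D$ of $n$ transitions and $u,w,\theta'\in W$, let
$$
\mathcal E_D(u,w,\theta')=\frac1n\sum_{(s,a,r,s')\in D}\Big(\langle\varphi(s,a),u\rangle-r-\langle\varphi(s',a_w(s')),\theta'\rangle\Big).
$$
Here $w$ selects the next action, $\theta'$ evaluates it, and $u$ predicts the result. For $w=\theta'$ this is the usual average Bellman error. It can be computed from the observed rewards and features.

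Let $x_D\in\mathbb R^d$ be the batch average of $\varphi(s,a)$, and let $y_D(w)\in\mathbb R^{d+1}$ be the batch average of $\big(r,\varphi(s',a_w(s'))\big)$. Then
$$
\mathcal E_D(u,w,\theta')=\langle x_D,u\rangle-\langle y_D(w),(1,\theta')\rangle, \tag{4}
$$
and each of the four vectors on the right has norm at most $L$.

A *candidate* is a sequence $\theta=(\theta_1,\dots,\theta_H)\in W^H$, extended by $\theta_{H+1}=0\in W$. Its predicted value is $C(\theta)=\max_a\langle\varphi(s_1,a),\theta_1\rangle$.

**Optimization Problem 4.2.** Maximize $C(\theta)$ over the candidates that pass the following two tests for every $h\in[H]$.

- **(T1)** $|\mathcal E_D(\theta_h,\theta_{h+1},\theta_{h+1})|\le\delta$ for all $D\in\mathcal D_h$.
- **(T2)** For every $w\in W$ there is a $u\in W$ such that $|\mathcal E_D(u,w,\theta_{h+1})|\le\delta$ for all $D\in\mathcal D_h$.

### 4.3 Approximate linear dependence

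In any sequence of vectors in $\mathbb R^p$, all but at most $p$ lie in the span of their predecessors. We need an approximate version of this fact with small coefficients. It is proved in Appendix B.

**Lemma 4.3.** *Let $0<\gamma\le L$, and let $z_1,\dots,z_N\in\mathbb R^p$ have norm at most $L$. For all but at most $2p\log_2(L/\gamma)$ indices $k\in[N]$, there are reals $c_1,\dots,c_k$ with*
$$
c_k=1,\qquad \sum_{i\le k}|c_i|\le4\sqrt p,\qquad \Big\|\sum_{i\le k}c_iz_i\Big\|\le4\sqrt p\,\gamma .
$$

## 5 Proof overview

Appendix A proves Theorem 4.1 in three steps.

First, no list receives more than $2m$ batches (Lemma A.1). In a longer list, some iteration would have a mean feature that is nearly a combination of *earlier* mean features, and a candidate that is nearly a combination of *later* candidates. The two tests then force the error in that iteration to be small, so its batch would not have been stored. This step is deterministic and does not use realizability.

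Second, by (1) and Hoeffding's inequality, the parameters of $q^\star$ pass both tests throughout the run with high probability. Hence $C(\theta)$ is never much below $v^\star(s_1)$ (Lemma A.2).

Third, the average Bellman errors of $\theta$ along its own trajectories sum to $C(\theta)$ minus the average return. These errors are small when the algorithm stops, so the returned policy is near-optimal.

## 6 Future work

Optimization Problem 4.2 is a search over an exponentially large set. As far as we know, it remains open whether Problem 3.2 can be solved in polynomial time when transitions are stochastic. We also do not know the optimal exponents of $d$ and $H$. Finally, the proof applies (3) only to $\pi^\star$ and to its one-stage modifications $\pi^{hw}$. It would be interesting to know whether a much smaller family of realizable policies suffices.

## Appendix A: Proof of Theorem 4.1

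### A.1 Sample complexity bound

**Lemma A.1.** *In every run of PickyOlive, each list $\mathcal D_h$ receives at most $2m$ batches. Consequently there are at most $T$ iterations.*

*Proof.* Suppose that $\mathcal D_h$ receives at least $N=2m+1$ batches. Let $D^1,\dots,D^N$ be the first $N$ of them, and let $\theta^j$ be the candidate of the iteration that stored $D^j$. Put
$$
x_j=x_{D^j},\qquad z_j=(1,\theta^j_{h+1}),\qquad \gamma=\delta/L,\qquad \kappa=4\sqrt{d+1}.
$$
Apply Lemma 4.3 with $p=d+1$ to the sequence $x_1,\dots,x_N$ (padded with a zero coordinate), and to the *reversed* sequence $z_N,\dots,z_1$. Each application excludes at most $m$ indices, so some index $k$ is excluded by neither. This gives coefficients $(b_i)_{i\le k}$ and $(c_j)_{j\ge k}$, each of $\ell_1$-norm at most $\kappa$, with
$$
b_k=c_k=1,\qquad\Big\|\sum_{i\le k}b_ix_i\Big\|\le\kappa\gamma,\qquad\Big\|\sum_{j\ge k}c_jz_j\Big\|\le\kappa\gamma . \tag{5}
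$$

Fix $w=\theta^k_{h+1}\in W$ and write $y_i=y_{D^i}(w)$. Let $u_k=\theta^k_h$. For $j>k$, let $u_j\in W$ be a vector with which $\theta^j$ passed (T2) at stage $h$ for this $w$. For $i\le k\le j$, define
$$
M_{ij}=\mathcal E_{D^i}(u_j,w,\theta^j_{h+1})=\langle x_i,u_j\rangle-\langle y_i,z_j\rangle,
$$
where the second equality is (4).

When $\theta^j$ was chosen, $\mathcal D_h$ consisted of $D^1,\dots,D^{j-1}$. So (T2) gives $|M_{ij}|\le\delta$ for $i\le k<j$, and (T1) gives $|M_{ik}|\le\delta$ for $i<k$. That is,
$$
|M_{ij}|\le\delta\qquad\text{unless }i=j=k. \tag{6}
$$
Moreover, by (5) and the Cauchy–Schwarz inequality,
$$
\sum_{i\le k}\sum_{j\ge k}b_ic_jM_{ij}
=\Big\langle\sum_i b_ix_i,\sum_jc_ju_j\Big\rangle-\Big\langle\sum_ib_iy_i,\sum_jc_jz_j\Big\rangle
\le 2\,(\kappa\gamma)(\kappa L)=2\kappa^2\delta . \tag{7}
$$
The term $i=j=k$ on the left is $M_{kk}$. By (6), the other terms total at most $\kappa^2\delta$ in absolute value. Hence
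$$
\mathcal E_{D^k}(\theta^k_h,\theta^k_{h+1},\theta^k_{h+1})=M_{kk}\le3\kappa^2\delta=48(d+1)\delta\le96d\delta .
$$
But then Step 4 would not have stored $D^k$, a contradiction.

Every iteration that does not return stores a batch, so there are at most $2mH+1=T$ iterations. ∎

### A.2 Optimism of Optimization Problem 4.2

Consider an iteration that runs $\pi_\theta$. For $h\in[H]$ and $w\in W$, define the following functions of an episode:
$$
\begin{aligned}
Y_0&=v^{\pi_\theta}(s_1)-\textstyle\sum_{t=1}^HR_t,\\
Y_h&=q^\star(S_h,A_h)-R_h-v^\star(S_{h+1}),\\
Y_{hw}&=q^{\pi^{hw}}(S_h,A_h)-R_h-q^\star(S_{h+1},a_w(S_{h+1})).
\end{aligned} \tag{8}
$$
There are at most $3H|W|$ of them, and they take values in $[-H,H]$. Let $\mathcal G$ be the event that, whenever Step 2 is executed, the average of each of them over the $n$ episodes lies in $[-\xi,\xi]$.

**Lemma A.2.** *The event $\mathcal G$ has probability at least $1-\zeta$. If $\eta\le\xi$ and $\mathcal G$ holds, then in every iteration Optimization Problem 4.2 is feasible and its value is at least $v^\star(s_1)-2\xi$.*

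*Proof.* Given the earlier iterations, $\theta$ is fixed and the $n$ episodes are independent and identically distributed. Each variable in (8) then has mean zero: $Y_0$ by definition, $Y_h$ by the Bellman optimality equation, and $Y_{hw}$ by (1). There are at most $T$ iterations by Lemma A.1. Hoeffding's inequality and a union bound show that $\mathcal G$ fails with probability at most
$$
T\cdot3H|W|\cdot2\exp\big(-n\xi^2/(2H^2)\big)\le\zeta .
$$

Now assume $\eta\le\xi$ and $\mathcal G$. We show that the candidate $\theta^\star$ given by $\theta^\star_h=\theta^{\pi^\star}_h$ is always feasible. By (3),
$$
\max_a\langle\varphi(s,a),\theta^\star_h\rangle\approx_{2\xi}v^\star(s)\qquad\text{for all }h\in[H+1],\ s\in\mathcal S_h .
$$
Combining this with (3), in every episode and for all $h\in[H]$ and $w\in W$,
$$
\begin{aligned}
\langle\varphi(S_h,A_h),\theta^\star_h\rangle-R_h-\max_a\langle\varphi(S_{h+1},a),\theta^\star_{h+1}\rangle&\approx_{4\xi}Y_h,\\
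\langle\varphi(S_h,A_h),\theta^{\pi^{hw}}_h\rangle-R_h-\langle\varphi(S_{h+1},a_w(S_{h+1})),\theta^\star_{h+1}\rangle&\approx_{4\xi}Y_{hw}.
\end{aligned}
$$
Average these relations over the episodes of any stored batch $D\in\mathcal D_h$. Since $4\xi+\xi=\delta$, we obtain
$$
|\mathcal E_D(\theta^\star_h,\theta^\star_{h+1},\theta^\star_{h+1})|\le\delta
\qquad\text{and}\qquad
|\mathcal E_D(\theta^{\pi^{hw}}_h,w,\theta^\star_{h+1})|\le\delta .
$$
The first inequality is (T1). The second gives (T2) with $u=\theta^{\pi^{hw}}_h\in W$, which does not depend on $D$. So $\theta^\star$ is feasible, and its objective value is $C(\theta^\star)\ge v^\star(s_1)-2\xi$. ∎

### A.3 Performance guarantee

*Proof of Theorem 4.1.* By Lemma A.1, the algorithm makes at most $TnH=\tilde O(H^6d^4/\varepsilon^2)$ interactions.

Assume that $\eta\le\xi$ and that $\mathcal G$ holds, which has probability at least $1-\zeta$. By Lemma A.2 the algorithm never returns in Step 1, so it returns some $\pi_\theta$ in Step 3. Let $D_1,\dots,D_H$ be the batches of the final iteration, and let $\hat v$ be the average total reward of its $n$ episodes. In these episodes $A_h=a_{\theta_h}(S_h)$ for every $h$, so the errors telescope:
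$$
C(\theta)-\hat v=\sum_{h=1}^H\mathcal E_{D_h}(\theta_h,\theta_{h+1},\theta_{h+1}). \tag{9}
$$
By the condition in Step 3, the right side is at most $96dH\delta$. The bound on the average of $Y_0$ gives $\hat v\le v^{\pi_\theta}(s_1)+\xi$. Together with Lemma A.2,
$$
v^\star(s_1)\le C(\theta)+2\xi\le v^{\pi_\theta}(s_1)+96dH\delta+3\xi\le v^{\pi_\theta}(s_1)+\varepsilon . \qquad ∎
$$

## Appendix B: Deferred proof for Section 4.3

*Proof of Lemma 4.3.* Start with $V=\gamma^2I$ and process $k=1,\dots,N$ in order. If $z_k^\top V^{-1}z_k>6p$, call $k$ *exceptional* and replace $V$ by $(1-\frac1{2p})V+\frac1{2p}z_kz_k^\top$. Otherwise leave $V$ unchanged.

By the matrix determinant lemma and Bernoulli's inequality, each replacement multiplies $\det V$ by
$$
\Big(1-\frac1{2p}\Big)^p\Big(1+\frac{z_k^\top V^{-1}z_k}{2p-1}\Big)\ge\frac12\cdot4=2 .
$$
At all times $V$ is a convex combination of $\gamma^2I$, with positive weight, and of the matrices $z_iz_i^\top$ processed so far. Hence $0\prec V\preceq L^2I$. The determinant starts at $\gamma^{2p}$ and never exceeds $L^{2p}$, so at most $2p\log_2(L/\gamma)$ indices are exceptional.

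Let $k$ be any other index. When $k$ is processed, $V=\lambda_0\gamma^2I+\sum_{1\le i<k}\lambda_iz_iz_i^\top$ for a probability vector $(\lambda_0,\dots,\lambda_{k-1})$. Put $g=V^{-1}z_k$, $c_k=1$, and $c_i=-\lambda_i\langle z_i,g\rangle$ for $1\le i<k$. The identity $z_k=Vg$ becomes
$$
\sum_{i\le k}c_iz_i=\lambda_0\gamma^2g .
$$
By Jensen's inequality,
$$
\Big(\lambda_0\gamma\|g\|+\sum_{1\le i<k}|c_i|\Big)^2\le\lambda_0\gamma^2\|g\|^2+\sum_{1\le i<k}\lambda_i\langle z_i,g\rangle^2=g^\top Vg=z_k^\top V^{-1}z_k\le6p .
$$
Therefore $\|\sum_{i\le k}c_iz_i\|\le\sqrt{6p}\,\gamma\le4\sqrt p\,\gamma$ and $\sum_{i\le k}|c_i|\le1+\sqrt{6p}\le4\sqrt p$. ∎
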